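\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Distributed Learning with Byzantine Machines and Small Local Datasets: How Many Rounds Are Necessary?}
\author{Claude}
\date{Autonomous unpublished manuscript}
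\maketitle

\begin{abstract}
A server learns a $d$-dimensional parameter from $m$ machines that hold $n$ samples each, and up to $q$ of the machines are Byzantine. When $n\ll d$, the robust gradient method of Chen, Su and Xu and its successors use logarithmically many communication rounds. We determine how many rounds are necessary. Our lower bounds restrict only the length $B$, in bits, of a machine's message.

Under the assumptions of Chen, Su and Xu, every $T$-round protocol has worst-case error at least $(c\min\{1,d/n\})^{(T+1)/2}$, even without faults and with $m$ and $B$ exponential in $d$. Their round count is therefore optimal when $n=O(d)$.

Our main result concerns Gaussian linear regression with an unknown, well-conditioned covariance. Let $n\le d$, $B\ge d\log^4d$, and let a constant fraction of the machines be Byzantine. For all sufficiently large $m$, the number of rounds needed to reach the optimal error is
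\[
\Theta\left(1+\frac{\log\min\{n,\,d/n\}}{\log(B/d)}\right).
\]
Without faults, one round gives the same error. With messages of nearly linear length, Byzantine faults thus raise the round complexity from one to as much as $\Theta(\log d/\log\log d)$, and adding machines does not help.

The difficulty in the lower bound is that machines reuse their data and may send arbitrary functions of it. We reduce the problem to a single machine, whose information we bound using the curvature of its posterior and a transportation inequality.
\end{abstract}

\section{Introduction}

Chen, Su and Xu \cite{CSX17} formulated a statistical model of Federated Learning around three constraints:
\begin{itemize}
\item Some machines are controlled by an adversary who knows everything about the system.
\item A machine may hold far fewer samples than the model has parameters.
\item Messages must be short, and rounds of communication must be few.
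\end{itemize}
They met all three with a robust gradient method that runs for $O(\log N)$ rounds, where $N$ is the total sample size. They also observed that one-round methods need large local datasets, and that each synchronous round can be held up by the slowest machine. Later work reduced the estimation error \cite{YCRB18,SX19,ZWP23}, but with small local datasets the number of rounds remained logarithmic.

Optimization lower bounds do not show that these rounds are needed, because a machine is not a gradient oracle. It can solve local problems, send sketches or raw samples, or encode its data in any other way. Moreover, all machines sample from the same distribution, so each has some information about every part of the problem. This paper gives tight round bounds that allow for all such strategies.

\subsection{Learning Goals}

Given a loss $f$ and i.i.d.\ copies of a data point $X$, the goal is to estimate the minimizer $\theta^*$ of $F(\theta)=\E f(X,\theta)$ over the unit ball of $\reals^d$. We study two classes of problems. The first is the class defined by Assumptions 1--4 of \cite{CSX17}, with constants of order one.

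\begin{assumption}\label{ass:general}
$F$ is $\frac12$-strongly convex, $\nabla F$ is $2$-Lipschitz, and $\nabla F(\theta^*)=0$. For every unit vector $v$ and every $\theta\ne\theta^*$, the centered versions of
\[
\ip{\nabla f(X,\theta^*)}{v}\qquad\text{and}\qquad
\ip{\nabla f(X,\theta)-\nabla f(X,\theta^*)}{v}/\|\theta-\theta^*\|
\]
are sub-exponential with parameters $O(1)$. For any sample size, with probability at least $1-\delta$, the empirical gradient is Lipschitz with a constant polynomial in $d$ and $\log(1/\delta)$.
\end{assumption}

The second is the regression example of \cite{CSX17}, with the covariance unknown.

\begin{assumption}[Linear regression]\label{ass:reg}
$X=(w,y)$ with $w\sim N(0,\Sigma)$ and $y=\ip{w}{\theta^*}+\zeta$, where $\zeta\sim N(0,1)$ is independent of $w$, $\frac12I\preceq\Sigma\preceq2I$, and $\|\theta^*\|\le1$.
\end{assumption}

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, logarithms are natural, and $d$ is sufficiently large. The positive constants $c,C$ may change from line to line.

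\subsection{System Model}

Each of the $m$ machines holds $n=N/m$ samples. A \emph{$(T,B)$-protocol} has $T\ge1$ synchronous rounds. In each round every machine sends $B$ bits, which may be any measurable function of its data, the random bits of the system, and all messages of earlier rounds. The server's output $\hat\theta$ is a function of the transcript and the random bits. Computation and the server's broadcasts are unlimited.

As in \cite{CSX17}, the adversary knows all data and all random bits, and it may replace up to $q$ messages in each round. Guarantees are required for every pair of a distribution and an adversary. Our upper bound holds when the faulty set changes between rounds. Our lower bounds use at most $q$ faulty machines in the whole execution.

\subsection{Existing Algorithms and Their Round Counts}

\noindent{\bf One-shot and local-solver methods.} Averaging local estimates takes one round \cite{ZDW13}. Approximate Newton methods reduce the error further, by a factor of roughly $\sqrt{d/n}$ per iteration \cite{SSZ14,JLY19}. Both are designed for $n\gg d$.

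\medskip\noindent{\bf Robust gradient descent.} Under Assumption~\ref{ass:general}, the method of \cite{CSX17} has error $O(e^{-cT}+\sqrt{d(q+1)/N})$ after $T$ rounds, provided that $N/(q+1)$ exceeds $d$ by a logarithmic factor. Su and Xu \cite{SX19} improved the second term to $\sqrt{(d+q)/N}$ when $N$ exceeds $d^2$ by a polylogarithmic factor. These methods allow $n\ll d$, and their messages can be rounded to $O(d\log N)$ bits.

\subsection{Contributions}

We first show that the term $e^{-cT}$ is unavoidable under Assumption~\ref{ass:general} when $n=O(d)$ (Theorem~\ref{thm:general}). The hard loss is artificial: one sample contains exponentially many numbers. It is therefore natural to ask whether an ordinary statistical model also needs many rounds.

Our main result answers this for linear regression, up to a constant factor (Theorem~\ref{thm:main}). With enough machines, the cost in rounds appears only when all three constraints of \cite{CSX17} are present together. The lower bound holds for every $m$ (Theorem~\ref{thm:lower}). The matching protocol improves on gradient descent, and it needs only $O(1)$ rounds as soon as $n\ge d/\log^{O(1)}d$. We know of no earlier superconstant round lower bound for unrestricted protocols on i.i.d.\ regression data.

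\subsection{Outline}

Section~\ref{sec:summary} describes the protocol and states the results. Section~\ref{sec:analysis} develops the lower bound method and applies it to general losses. Section~\ref{sec:reg} treats linear regression. Sections~\ref{sec:related} and~\ref{sec:discussion} cover related work and open questions. The appendices contain the standard inequalities that we use and the analysis of the protocol.

\section{Algorithm and Summary of Results}\label{sec:summary}

\subsection{A Protocol for Linear Regression}

We aggregate by directional medians, as in \cite{LM19}. Fix a $\frac14$-net $\mathcal N$ of the unit sphere with $|\mathcal N|\le9^d$. To \emph{aggregate} vectors $x^{(1)},\dots,x^{(m)}$, the server returns a minimizer over $x$ of
\[
\max_{v\in\mathcal N}\big|\ip{x}{v}-\mathrm{median}_j\,\ip{x^{(j)}}{v}\big|.
\]
Symmetric matrices are aggregated in the same way, with $v^\top Xv$ in place of $\ip xv$, minimizing over $\frac12I\preceq X\preceq2I$. For $n\le d$, set
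\[
R=B/d,\qquad b=\min\{n,\lfloor\sqrt R\rfloor\},\qquad G=150(d/n)\log d,\qquad p=\Big\lfloor\frac{\log d}{2\log G}\Big\rfloor .
\]

\begin{algorithm}[htb]
\caption{Preconditioned Byzantine descent with local Neumann series}\label{alg}
\emph{First round.} Each machine sends its first $b$ covariate vectors. The server aggregates their $m$ empirical second-moment matrices, lets $A$ be the inverse of the result, and sets $\theta_0=0$.

\smallskip\emph{Iteration $t\ge1$.}
\begin{enumerate}
\item The server broadcasts $\theta_{t-1}$. Each machine sends the average of $w(y-\ip{w}{\theta_{t-1}})$ over its samples. The server aggregates and projects onto the ball of radius $5$, obtaining $h$.
\item If $p=0$, the server sets $\hat x=Ah$. Otherwise it broadcasts $A$ and $h$. Each machine forms the empirical second-moment matrices $S_1,\dots,S_p$ of $p$ disjoint groups of $\lfloor n/p\rfloor$ covariates, computes
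\[
x_0=Ah,\qquad x_i=(I-AS_i)x_{i-1}\quad(1\le i\le p),
\]
and sends $x_0+\dots+x_p$. The server aggregates these vectors into $\hat x$.
\item The server lets $\theta_t$ be the projection of $\theta_{t-1}+\hat x$ onto the unit ball.
\end{enumerate}
All transmitted numbers are clipped to $[-d^3,d^3]$ and rounded to multiples of $d^{-6}$.
\end{algorithm}

Step 2 of Algorithm~\ref{alg} uses the unbiased Neumann series of \cite{ABH17} to estimate $\Sigma^{-1}h$. The local noise is large in norm, but it is spread over $d$ directions. The error of the aggregate depends only on the variance in a single direction.

\subsection{Summary of Results}

\begin{theorem}[General losses]\label{thm:general}
Let $n\ge1$, $T\le d$ and $m,B\le e^{d/64}$. There are a loss and a family of distributions satisfying Assumption~\ref{ass:general} with the following property. For every $(T,B)$-protocol, run without faults, some member of the family gives
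\[
\|\hat\theta-\theta^*\|\ge\big(c\min\{1,d/n\}\big)^{(T+1)/2}
\]
with probability at least $3/4$. The constant $c$ is universal.
\end{theorem}

For $n=O(d)$, error $\varepsilon\ge e^{-d}$ therefore requires $\Omega(\log(1/\varepsilon))$ rounds. This matches \cite{CSX17} and \cite{SX19} down to their respective statistical errors.

\begin{theorem}[Linear regression]\label{thm:main}
Fix $\epsilon\in(0,1/2)$ and a constant $C_0$ that is large enough in terms of $\epsilon$. Let $q=\lfloor\epsilon m\rfloor$, $1\le n\le d$, $B\ge d\log^4d$ and $m\ge d^2\log^2d$. Let $T^*$ be the least $T$ for which some $(T,B)$-protocol has $\|\hat\theta-\theta^*\|\le C_0/\sqrt n$ with probability at least $2/3$, for every distribution in Assumption~\ref{ass:reg} and every adversary. Then
\[
T^*=\Theta\left(1+\frac{\log\min\{n,\,d/n\}}{\log(B/d)}\right),
\]
with constants depending only on $\epsilon$ and $C_0$. The lower bound holds for every $m$. Algorithm~\ref{alg} attains the upper bound, with failure probability $e^{-\Omega(m)}$. If $n\le d^{1-\gamma}$ for a fixed $\gamma>0$, then the algorithm with $p=0$ attains it for all $m\ge d\log^2d$, with constants depending also on $\gamma$.
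\end{theorem}

\begin{remark}[The target error]
No number of rounds gives error $o(1/\sqrt n)$. This is the standard two-point argument \cite{CGR18,YCRB18}. For $\Sigma=I$ and $\theta^*=\pm c\epsilon e_1/\sqrt n$, the two laws of a local dataset are within total variation distance $\epsilon/10$. The adversary can then imitate one model under the other with probability at least $9/10$.
\end{remark}

\begin{remark}[All three constraints are needed]
Let $d^\gamma\le n\le d^{1-\gamma}$ and $B=d\log^4d$. Then $T^*=\Theta(\log d/\log\log d)$ for all $m\ge d\log^2d$. Now let $m\ge d^2\log^2d$. If there are no faults, each machine sends one sample, and least squares has error $O(\sqrt{d/m})=O(1/\sqrt n)$ after one round. If instead $n\ge d/\log^{O(1)}d$, or if $B\ge d^{1+\gamma}$, then $T^*=O(1)$ despite the faults.
\end{remark}

\section{Lower Bounds and Analysis}\label{sec: analysis}\label{sec:analysis}

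Both hard families are indexed by a random sequence $u=(u_1,\dots,u_L)$ with independent terms. The term $u_i$ contributes to $\theta^*$ at a scale that decays geometrically in $i$. The proofs have two steps. The first, common to both families, shows that the terms can only be learned a few at a time if a condition on a single machine holds. The second verifies that condition.

\subsection{Reduction to One Machine}

Let $P_u$ be the law of the data $Y$ of one machine. For $1\le s<L$, let $P_u^s$ be a reference law that depends on $u$ only through $u_{\le s}=(u_1,\dots,u_s)$. We assume that all these laws are mutually absolutely continuous.

\begin{definition}\label{def:local}
The family is \emph{$(k,S,\eta)$-local} if, for every $k\le s<L$ and every function $M=M(Y,u_{\le s-k})$ with at most $2^S$ values,
\[
\E_u\,\TV\big(\text{law of $M$ under }P_u,\ \text{law of $M$ under }P^s_u\big)\le\eta.
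\]
\end{definition}

In words, a machine that is told a prefix of $u$ cannot use $S$ bits to say much beyond the next $k$ terms. It can say a little, and many machines could add up their small contributions. The adversary prevents this.

\begin{proposition}\label{prop:sim}
Suppose that the family is $(k,BT,\eta)$-local and $kT<L$. For every $(T,B)$-protocol and every $q\ge0$, there are an adversary that uses at most $q$ machines in total and a random transcript $\widetilde\Pi$ such that:
\begin{enumerate}
\item[(i)] $u_{>kT}$ is independent of the triple formed by $\widetilde\Pi$, $u_{\le kT}$ and the protocol's random bits;
\item[(ii)] the actual transcript equals $\widetilde\Pi$ with probability at least $1-2T\eta m/(q+1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix the protocol's random bits. Given a transcript of $t-1$ rounds, let $\mathcal C_{j,t}$ be the set of datasets on which machine $j$ would have sent its messages in that transcript. Let $p_{j,t}$ and $\tilde p_{j,t}$ be the laws of its prescribed round-$t$ message under $P_u(\cdot\mid\mathcal C_{j,t})$ and $P_u^{kt}(\cdot\mid\mathcal C_{j,t})$, respectively. By mutual absolute continuity, the sets $\mathcal C_{j,t}$ that arise below have positive probability under all our laws.

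\emph{Construction.} Initially no machine is marked. In round $t$, treat the machines independently as follows. If $j$ is unmarked and its prescribed message is $a$, keep $a$ with probability $\min\{1,\tilde p_{j,t}(a)/p_{j,t}(a)\}$. Otherwise mark $j$ and draw its message from the law proportional to $(\tilde p_{j,t}-p_{j,t})_+$. If $j$ was already marked, draw its message from $\tilde p_{j,t}$. Call the resulting transcript $\widetilde\Pi$.

Each decision depends on a machine's data only through its message. By induction on $t$, given $u$ and the transcript and marks before round $t$, the datasets of the unmarked machines are therefore independent with laws $P_u(\cdot\mid\mathcal C_{j,t})$. Under the same conditioning, the round-$t$ messages are independent with laws $\tilde p_{j,t}$. These laws depend only on the past transcript and on $u_{\le kt}$, which proves (i).

\emph{Number of marks.} Fix $j$ and $t$. By the last paragraph, the joint law of the transcript and the mark of $j$ is unchanged if the messages of every other machine $j'$ are sampled directly from the laws $\tilde p_{j',t'}$, using auxiliary randomness independent of $u$ and of $j$'s data. Fix that randomness. The other machines' messages before round $t$ are now functions of $u_{\le k(t-1)}$ and of $j$'s earlier messages.

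Let $M=(M_1,\dots,M_t)$ be the messages that $j$ would send on data $Y$ in this environment if none of them were replaced. It is a function of $(Y,u_{\le k(t-1)})$ with at most $2^{BT}$ values. Let $\mu$ and $\tilde\mu$ be its laws under $P_u$ and $P_u^{kt}$. After $j$ has sent $a_{<t}$, we have $p_{j,t}=\mu(\cdot\mid a_{<t})$ and $\tilde p_{j,t}=\tilde\mu(\cdot\mid a_{<t})$. The probability that $j$ sends $a_{<t}$ and remains unmarked is at most $\mu(a_{<t})$. So $j$ is first marked in round $t$ with probability at most
\[
\sum_{a_{<t}}\mu(a_{<t})\,\TV\big(\mu(\cdot\mid a_{<t}),\tilde\mu(\cdot\mid a_{<t})\big)\le2\,\TV(\mu,\tilde\mu).
\]
By locality with $s=kt$, the average over $u$ is at most $2\eta$. The expected number of marked machines is thus at most $2T\eta m$.

The adversary runs the construction in advance. If at most $q$ machines are marked, it takes control of them and produces $\widetilde\Pi$. Otherwise it does nothing. Markov's inequality gives (ii).
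\end{proof}

\subsection{A Hard Family of General Losses}

Choose a set $\calV$ of $J=\lceil e^{d/8}\rceil$ unit vectors in $\reals^d$ at mutual distances at least $1$. A greedy choice works, since a cap $\{x:\ip xv\ge1/2\}$ has measure at most $e^{-d/8}$. Let $\Phi(z)=\chi(\|z\|)z$, where $\chi$ is a fixed smooth function equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. The second derivative of $\Phi$, as a bilinear map, has norm at most a universal constant $C_\Phi\ge4$. Set
\[
L=T+1,\qquad\lambda=\min\Big\{\frac1{2C_\Phi},\sqrt{\frac d{64n}}\Big\},\qquad r_\ell=(\lambda/4)^{\ell-1}.
\]
A \emph{node} is a sequence $x=(v_1,\dots,v_{\ell-1})\in\calV^{\ell-1}$ with $1\le\ell\le L$. Define
\[
c_x=\lambda\sum_{i<\ell}r_iv_i,\qquad \phi_x(\theta)=r_\ell^2\,\Phi\Big(\frac{\theta-c_x}{r_\ell}\Big),\qquad
f(X,\theta)=\frac12\|\theta\|^2-\sum_x\ip{X_x}{\phi_x(\theta)}.
\]
Let $u$ be uniform on $\calV^L$. A data point $X$ consists of independent Gaussian vectors $X_x\in\reals^d$ with identity covariance, one for each node. The mean of $X_x$ is $\lambda u_\ell$ if $x=u_{<\ell}$, and is zero at all other nodes.

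\begin{lemma}\label{lmm:valid}
Assumption~\ref{ass:general} holds, and $\theta^*=\lambda\sum_{\ell\le L}r_\ell u_\ell$.
\end{lemma}
\begin{proof}
The map $\phi_x$ vanishes outside the ball of radius $r_\ell$ about $c_x$. It equals $r_\ell(\theta-c_x)$ on the concentric ball of radius $r_\ell/2$, which we call the core. The balls of the children of $x$ are disjoint and lie inside the core of $x$. Hence at each $\theta$ at most one $\phi_x$ has a nonzero second derivative, and $\|\nabla^2F-I\|\le\lambda C_\Phi\le1/2$. The stated point $\theta^*$ lies in the cores of the nodes $u_{<\ell}$ and in no other ball, so $\nabla F(\theta^*)=0$.

Both variables in Assumption~\ref{ass:general} are Gaussian. The first has variance $\sum_\ell r_\ell^2\le2$. The second has standard deviation
\[
\|\theta-\theta^*\|^{-1}\Big(\sum_x\|\partial_v\phi_x(\theta)-\partial_v\phi_x(\theta^*)\|^2\Big)^{1/2}\le C_\Phi,
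\]
by integration along the segment from $\theta^*$ to $\theta$. The empirical gradient is Lipschitz with constant $1+C_\Phi\max_x\|\bar X_x\|$, where $\bar X_x$ is the sample mean. There are at most $e^{d^2}$ nodes, so this is $O(d+\sqrt{\log(1/\delta)})$ with probability at least $1-\delta$.
\end{proof}

For $0\le s\le L$, let $P^s_u$ be the law of $n$ samples when only the means $\lambda u_1,\dots,\lambda u_s$ are kept and the others are set to zero. Thus $P^L_u=P_u$.

\begin{lemma}\label{lmm:tree}
For every $S$, this family is $(1,S,L\sqrt S\,e^{-3d/64})$-local.
\end{lemma}
\begin{proof}
Let $M=M(Y,u_{<s})$ and $s\le i<L$. We compare $P_u^i$ with $P_u^{i+1}$. Fix $u_{<i}$ and $u_{i+1}$, and work under $P_u^{i-1}$, which does not depend on $u_i$. For $v\in\calV$, let $Y_v$ be the machine's observations at the node $(u_{<i},v)$, and let $Y_\circ$ be all its other observations. These are mutually independent.

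When $u_i=v$, the ratio $\Lambda=dP_u^i/dP_u^{i-1}$ is a function of $Y_\circ$, and $\Lambda'=dP_u^{i+1}/dP_u^i$ is a function of $Y_v$. Each has mean one and second moment $e^{n\lambda^2}$. For any event $\mathcal E$ determined by $M$,
\[
P_u^{i+1}(\mathcal E)-P_u^i(\mathcal E)=\E\big[\Lambda\Lambda'\big(\Pr(\mathcal E\mid Y_\circ,Y_v)-\Pr(\mathcal E\mid Y_\circ)\big)\big].
\]
By the Cauchy--Schwarz and Pinsker inequalities, this is at most $e^{n\lambda^2}\sqrt{I(Y_v;M\mid Y_\circ)}$. Independence gives $\sum_vI(Y_v;M\mid Y_\circ)\le S$. The total variation distance, averaged over $v$, is therefore at most $e^{n\lambda^2}\sqrt{S/J}\le\sqrt S\,e^{-3d/64}$. Now sum over $i$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

Apply Proposition~\ref{prop:sim} with $k=1$ and $q=0$. The fault-free transcript differs from $\widetilde\Pi$ with probability at most $2TLm\sqrt{BT}\,e^{-3d/64}=o(1)$. Given $\widetilde\Pi$, $u_{\le T}$ and the random bits, $\theta^*$ is uniform on $J$ points at mutual distances at least $\lambda r_L$. So with probability $1-o(1)$ the error is at least $\lambda r_L/2\ge(\lambda/4)^{T+1}$. Some fixed $u$ does at least as well as the average. \qed

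\section{Application to Linear Regression}\label{sec:reg}

In the family above, the next term of $u$ is hidden among exponentially many nodes. A regression sample has only $d+1$ coordinates, and a single sample carries appreciable information about every term. Establishing locality is correspondingly harder. We prove the following.

\begin{theorem}\label{thm:lower}
Let $n\le d/\log^6d$, $T\le\log d$, $R=B/d\ge1$, $1/d\le\epsilon<1/2$ and $q=\lfloor\epsilon m\rfloor$, with $m$ arbitrary. Put $K=\log d/\log(d/n)$. For every $(T,B)$-protocol, there are a distribution satisfying Assumption~\ref{ass:reg} and an adversary such that, with probability at least $3/4$,
\[
\|\hat\theta-\theta^*\|\ge\Big(\frac{\epsilon}{R\log d}\Big)^{CKT}.
\]
The constant $C$ is universal.
\end{theorem}

\subsection{A Hidden Chain in the Covariance}

Let $u_0$ be a fixed unit vector in $\reals^D$, and let $u_1,\dots,u_L$ be independent and uniform on the unit sphere. Let $0<\lambda\le10^{-4}$. Draw independent pairs $(z_i,o_i)\in\reals^D\times\reals^D$, $1\le i\le L$, with densities
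\begin{equation}\label{eq:edge}
\frac{\sqrt{1-\lambda^2}}{(2\pi)^D}\exp\Big(-\frac{\|z_i\|^2+\|o_i\|^2}2+\lambda\ip{z_i}{u_i}\ip{o_i}{u_{i-1}}\Big).
\end{equation}
The covariate $w$ consists of the blocks $w_i=(z_i+o_{i+1})/\sqrt2$ for $1\le i<L$, padded to dimension $d$ with independent standard Gaussians. The response is $y=\ip{o_1}{u_0}/\sigma$, where $\sigma^2=\Var(\ip{o_1}{u_0}\mid w)$.

\begin{lemma}\label{lmm:regvalid}
Assumption~\ref{ass:reg} holds. Block $i$ of $\theta^*$ is $\beta_iu_i$, where $\beta$ does not depend on $u$ and $|\beta_{L-1}|\ge(\lambda/2)^{L-1}$.
\end{lemma}
\begin{proof}
The pair $(w,y)$ is centered Gaussian. The components of $w_i$ orthogonal to $u_i$ are standard and independent of the rest of $(w,y)$. Let $\mathsf P$ be the adjacency matrix of the path on $L-1$ vertices. The vector $(\ip{w_i}{u_i})_{i<L}$ has covariance $(I+\frac\lambda2\mathsf P)/(1-\lambda^2)$, and its covariance with $\ip{o_1}{u_0}$ is $\lambda e_1/(\sqrt2(1-\lambda^2))$. Thus
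\[
\beta=\frac{\lambda}{\sqrt2\,\sigma}\Big(I+\frac\lambda2\mathsf P\Big)^{-1}e_1 .
\]
Also $1=\Var(\ip{o_1}{u_0}\mid z_1)\le\sigma^2\le(1-\lambda^2)^{-1}$. This verifies Assumption~\ref{ass:reg}. Expand the inverse as a power series. All walks from $1$ to $L-1$ have lengths of the same parity, so their contributions to $\beta_{L-1}$ have the same sign. The shortest walk gives the stated bound.
\end{proof}

We give each machine more than its regression data. It receives $\bar n=\max\{n,\lceil\sqrt d\rceil\}$ copies of all the pairs $(z_i,o_i)$, together with the padding. Let $Y_i=(Z_i,O_i)$ be the $\bar n\times2D$ matrix of copies of the $i$th pair, and let $Q_i=\lambda Z_i^\top O_i$. By \eqref{eq:edge}, the posterior of $u_{>r}$ given $(Y,u_{\le r})$ is
\begin{equation}\label{eq:post}
\pi(du_{>r})\propto e^{H(u)}\,du_{>r},\qquad H(u)=\sum_{i>r}u_i^\top Q_iu_{i-1}.
\end{equation}

\subsection{What One Machine Knows}

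\begin{lemma}\label{lmm:post}
Let $D\ge16$, and let $\pi$ be given by \eqref{eq:post} for arbitrary matrices with $\|Q_i\|\le D/20$.
\begin{enumerate}
\item[(i)] On the product of spheres, $\mathrm{Ric}-\nabla^2H\succeq D/2$.
\item[(ii)] Suppose also that $\|Q_{i+1}Q_i\|\le\rho(D/20)^2$ for all $i$. If $k$ is a positive even integer with $\rho^k\le1/D$, then $\E_\pi u_iu_i^\top\preceq3I/D$ for every $i\ge r+k$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Along a geodesic with velocity $v$, the $i$th term of $H$ has second derivative at most $\|Q_i\|(\|v_i\|+\|v_{i-1}\|)^2$. Hence $\nabla^2H\preceq D/5$, whereas $\mathrm{Ric}=D-2$.

(ii) The Poincar\'e inequality in Fact~\ref{fact:BE} gives $\Cov_\pi(u_i)\preceq2I/D$. It remains to bound the means $\bar u_i=\E_\pi u_i$. Put $Q_{L+1}=0$ and
\[
g_i=Q_iu_{i-1}+Q_{i+1}^\top u_{i+1},\qquad\alpha_i=\ip{g_i}{u_i}.
\]
Linear functions are eigenfunctions of the spherical Laplacian with eigenvalue $-(D-1)$. Integration by parts on the $i$th sphere therefore gives $(D-1)\bar u_i=\E_\pi(g_i-\alpha_iu_i)$. Let $a_i=D-1+\E_\pi\alpha_i$, which is at least $D/2$ because $|\alpha_i|\le D/10$. Then
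\begin{equation}\label{eq:mean}
\bar u_i=\frac{Q_i\bar u_{i-1}+Q_{i+1}^\top\bar u_{i+1}}{a_i}-\frac{\Cov_\pi(\alpha_i,u_i)}{a_i}\quad(i>r),\qquad\bar u_r=u_r.
\end{equation}
We have $\|\nabla\alpha_i\|^2\le D^2/50$, so $\Var_\pi\alpha_i\le D/25$ and $\|\Cov_\pi(\alpha_i,u_i)\|\le1$. The last term of \eqref{eq:mean} thus has norm at most $2/D$. Each of the two coefficient matrices has norm at most $1/10$.

Iterate \eqref{eq:mean}. The covariance terms contribute at most $(2/D)/(1-1/5)\le3/D$ to $\bar u_i$. The rest is a sum over nearest-neighbor walks from $r$ to $i$ that do not return to $r$, each contributing a product of coefficient matrices applied to $u_r$.

When such a walk first visits $j+1\ge r+2$, its last two steps are $j-1\to j\to j+1$. They contribute the factor $Q_{j+1}Q_j/(a_{j+1}a_j)$, of norm at most $\rho/100$. The first visits to $r+2,r+4,\dots,r+k$ give $k/2$ disjoint pairs of steps of this kind. There are at most $2^\ell$ walks of length $\ell$, so
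\[
\|\bar u_i\|\le\rho^{k/2}\sum_{\ell\ge1}2^\ell10^{-\ell}+\frac3D\le\frac1{\sqrt D}.\qedhere
\]
\end{proof}

\subsection{What One Machine Can Say}

The reference law $P_u^s$ is now the average of $P_u$ over $u_{>s}$.

\begin{lemma}\label{lmm:local}
Let $D$ be large, $L\le D$ and $\sqrt D\le\bar n\le D$. Let $k$ be a positive even integer with $(\bar n/D)^{k/2}\le1/D$. For $k\le s<L$ and every $M=M(Y,u_{\le s-k})$ with at most $2^S$ values,
\[
I(u_{>s};M\mid u_{\le s})\le\frac{C\lambda^2S}{D}+D^{-10}.
\]
Hence, by Pinsker's inequality, the family is $(k,S,C\lambda\sqrt{S/D}+D^{-5})$-local.
\end{lemma}

\begin{proof}
We couple the data to a nearby dataset that is conditionally independent of $M$, and show that the two datasets give nearly the same posterior.

\medskip\noindent\emph{Step 1: regularity of the data.} Write $Y_i=W_i\Gamma_i$. Here the $W_i$ are standard Gaussian matrices, independent of each other and of $u$, and
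\[
\Gamma_i=I+\sum_{\pm}\big((1\mp\lambda)^{-1/2}-1\big)\,e_\pm e_\pm^\top,\qquad e_\pm=(u_i,\pm u_{i-1})/\sqrt2 .
\]
The matrix $\Gamma_i$ has norm at most $2$ and is $C$-Lipschitz in $(u_{i-1},u_i)$ in Frobenius norm. Let $\mathcal E$ be the event that
\[
\|W_i\|\le4\sqrt D\qquad\text{and}\qquad\|O_{i+1}Z_i^\top\|\le6\sqrt{\bar n}\,\|Z_i\|\qquad\text{for all }i.
\]
Given $u$ and $Z_i$, the $\bar n\times\bar n$ matrix $O_{i+1}Z_i^\top$ has i.i.d.\ centered Gaussian rows with covariance at most $4\|Z_i\|^2I$. Fact~\ref{fact:gauss} therefore gives $\Pr(\mathcal E^c)\le2Le^{-\bar n/2}$. On $\mathcal E$ we have $\|Y_i\|\le8\sqrt D$. With $\rho=\sqrt{\bar n/D}$, it follows that
\[
\|Q_i\|\le64\lambda D\le D/20,\qquad
\|Q_{i+1}Q_i\|\le\lambda^2\|Z_{i+1}\|\,\|O_{i+1}Z_i^\top\|\,\|O_i\|\le3072\lambda^2\rho D^2\le\rho(D/20)^2.
\]
Thus both parts of Lemma~\ref{lmm:post} apply on $\mathcal E$.

\medskip\noindent\emph{Step 2: the coupling.} Put $r=s-k$, and let $\calG$ consist of $u_{\le r}$, $Y_{\le s}$ and the padding. The vector $u_s$ is deliberately left out of $\calG$. Since $u_{>s}$ is independent of $(u_{\le s},\calG)$,
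\begin{equation}\label{eq:chain}
I(u_{>s};M\mid u_{\le s})\le I(u_{>s};M\mid u_{\le s},\calG)\le I(u_{>r};M\mid\calG).
\end{equation}
Let $\nu$ be the law of $(u_{>r},W_{>s})$ given $\calG$. It is the product of a standard Gaussian measure and a measure of the form \eqref{eq:post} with $Q_i=0$ for $i>s$.

Suppose that $\|Q_i\|\le D/20$ for all $i\le s$; this event is determined by $\calG$ and contains $\mathcal E$. Multiply distances on the spheres by $\sqrt D$. By Lemma~\ref{lmm:post}(i), $\nu$ then satisfies Fact~\ref{fact:BE} with $\kappa=1/2$. For each value of $M$, couple $\nu(\cdot\mid M)$ optimally to $\nu$ in the quadratic Wasserstein distance. Off this event, use the independent coupling. We obtain $(u'_{>r},W'_{>s})$ whose law given $(\calG,M)$ is $\nu$, and such that
\begin{equation}\label{eq:transport}
\E[\mathbf 1_{\mathcal E}\,\delta^2]\le4\,\E\,\KL\big(\nu(\cdot\mid M)\,\|\,\nu\big)\le4S,\qquad
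\delta^2:=D\|u_{>r}-u'_{>r}\|^2+\sum_{i>s}\|W_i-W'_i\|_F^2 .
\end{equation}
For $i>s$, construct $Y'_i$ and $Q_i'$ from the primed variables. For $i\le s$, keep $Y_i'=Y_i$. Let $\pi$ and $\pi'$ be the posteriors \eqref{eq:post} for $Y$ and $Y'$.

The message $M$ is a function of $(\calG,Y_{>s})$, so $\E[\pi\mid\calG,M]$ is the law of $u_{>r}$ given $(\calG,M)$. By construction, $\E[\pi'\mid\calG,M]$ is the law of $u_{>r}$ given $\calG$ alone. Joint convexity of relative entropy gives
\begin{equation}\label{eq:convex}
I(u_{>r};M\mid\calG)\le\E\,\KL(\pi\,\|\,\pi').
\end{equation}

\medskip\noindent\emph{Step 3: stability of the posterior.} Let $\mathcal E'$ be the event that $\|W_i'\|\le4\sqrt D$ for all $i>s$, and put $\Delta_i=Q_i-Q_i'$. On $\mathcal E\cap\mathcal E'$, Step 1 gives $\sum_{i>s}\|Y_i-Y_i'\|_F^2\le C\delta^2$ and $\|\Delta_i\|_F\le16\lambda\sqrt D\,\|Y_i-Y'_i\|_F$.

Fix datasets $Y,Y'$ arising on this event. Apply the logarithmic Sobolev inequality for $\pi'$, and then Lemma~\ref{lmm:post}(ii) for $\pi$. Only indices at least $s=r+k$ occur, so
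\begin{align*}
\KL(\pi\,\|\,\pi')&\le\frac1D\,\E_{v\sim\pi}\Big\|\nabla_v\sum_{i>s}v_i^\top\Delta_iv_{i-1}\Big\|^2
\le\frac2D\sum_{i>s}\E_{v\sim\pi}\big(\|\Delta_iv_{i-1}\|^2+\|\Delta_i^\top v_i\|^2\big)\\
&\le\frac{12}{D^2}\sum_{i>s}\|\Delta_i\|_F^2\le\frac{C\lambda^2\delta^2}{D}.
\end{align*}
By \eqref{eq:transport}, this event contributes at most $C\lambda^2S/D$ to \eqref{eq:convex}.

For the complement, use
\[
\KL(\pi\,\|\,\pi')\le2\sum_{i>s}\|\Delta_i\|\le\sum_{i>s}\big(\|W_i\|^2+\|W_i'\|^2\big).
\]
The right side has $L^2$ norm at most $CLD$, and the complement has probability at most $3Le^{-\bar n/2}$. By Cauchy--Schwarz, its contribution is at most $D^{-10}$ for large $D$. Together with \eqref{eq:chain}, this proves the lemma.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose
\[
k=2\Big\lceil\frac{2\log d}{\log(d/\bar n)}\Big\rceil,\qquad L=kT+2,\qquad D=\lfloor d/L\rfloor,\qquad\lambda=c\,\epsilon\sqrt{\frac{D}{BT^3}} .
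\]
Then $k\le10K$ and $D\ge d/\log^3d$. Since $d/\bar n\ge\log^6d$, we have $D/\bar n\ge\sqrt{d/\bar n}$, and hence $(\bar n/D)^{k/2}\le1/D$. For a small enough $c$, we have $\lambda\le10^{-4}$, and Lemma~\ref{lmm:local} shows that the family is $(k,BT,\epsilon/(16T))$-local.

By Proposition~\ref{prop:sim}, with probability at least $7/8$ the output agrees with an estimate that is independent of $u_{L-1}=u_{kT+1}$. A uniform unit vector in $\reals^D$ lies in a given ball of radius $1/2$ with probability at most $4/D$. Indeed, any two unit vectors in that ball have inner product at least $1/2$, and Chebyshev's inequality applies. By Lemma~\ref{lmm:regvalid}, with probability at least $7/8-4/D\ge3/4$,
\[
\|\hat\theta-\theta^*\|\ge\tfrac12|\beta_{L-1}|\ge\tfrac12(\lambda/2)^{kT+1}.
\]
Finally, $\lambda\ge c\epsilon/(\sqrt R\log^3d)$, and some fixed $u$ does at least as well as the average.
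\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is proved in Appendix~\ref{app:upper}. For the lower bound, recall that $R\ge\log^4d$. If $n>d/\log^6d$, the claimed expression is $O(1)$. If $T^*>\log d$, the bound is also immediate. Otherwise Theorem~\ref{thm:lower} gives $C_0/\sqrt n\ge R^{-CKT^*}$. Therefore
\[
T^*\ge\frac{c\log n}{K\log R}=\frac{c\,\log n\,\log(d/n)}{\log d\,\log R}\ge\frac c2\cdot\frac{\log\min\{n,d/n\}}{\log R}.\qedhere
\]
\end{proof}

\section{Related Work}\label{sec:related}

The closest work on rounds is by Arjevani and Shamir \cite{AS15}. They prove multi-round lower bounds for worst-case local objectives under a structural condition on the algorithm, and a one-round bound without that condition. Other lower bounds apply to oracle models, including parallel stochastic optimization \cite{WWS18}, matrix--vector queries for regression \cite{BHSW20}, and Byzantine stochastic optimization \cite{SPY25}. Gaucher, Dieuleveut and Hendrikx \cite{GDH26} study faster Byzantine-robust methods through acceleration and similarity. Our lower bounds use i.i.d.\ data and place no condition on how messages are computed.

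Information-theoretic work on distributed estimation bounds the total number of bits \cite{DJWZ14,BGM16} or the accuracy of one round \cite{SSG19}. Dagan and Feldman \cite{DF20} show that interaction is necessary for some learning problems under communication or privacy constraints. Memory lower bounds for regression \cite{SSV19,OAI26} concern a stream of fresh samples, whereas our machines revisit their data.

Several ingredients come from elsewhere. The family in Section~\ref{sec:analysis} is a smooth, noisy form of pointer chasing \cite{NW93}. The covariance in Section~\ref{sec:reg} is a randomly rotated version of the classical tridiagonal hard instance \cite{Nes04}. Using corruptions to erase a small total variation distance is standard \cite{CGR18}, and it has been combined with privacy and communication constraints in \cite{CSU21,ASZ21}. Proposition~\ref{prop:sim} applies this idea with a reference law that advances in every round. Bounding information through transportation and smoothness is in the spirit of \cite{PW16}. Unbiased estimates of polynomials in $\Sigma$ from fewer than $d$ samples are central to \cite{KV18}.

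\section{Discussion}\label{sec:discussion}

The logarithmic round count of \cite{CSX17} is optimal for their class of losses when local datasets are small. For linear regression with many machines, we found the exact order of the round complexity and showed that Byzantine faults are its cause. Three questions remain.
\begin{itemize}
\item Theorem~\ref{thm:lower} holds for all $m$, but Algorithm~\ref{alg} needs enough machines to estimate a preconditioner. When $m\ll d$, can the $\log\log d$ loss in the lower bound be removed? Does regression then need many rounds even without faults?
\item Our regression adversary uses its knowledge of the data to decide which machines to corrupt, as \cite{CSX17} permits. We do not know the round complexity when the faulty set is chosen independently of the data and the random bits.
\item The aggregation step in Algorithm~\ref{alg}, as written, takes exponential time at the server. We have not shown that the same round count is attainable in polynomial time.
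\end{itemize}

\appendix
\section{Standard Inequalities}

\begin{fact}[\cite{BE85,OV00}]\label{fact:BE}
Let $\pi\propto e^H$ be a smooth probability measure on a complete connected Riemannian manifold, with $\mathrm{Ric}-\nabla^2H\succeq\kappa>0$. Then, for smooth functions $g$ and probability measures $\mu\ll\pi$,
\[
\Var_\pi g\le\frac{\E_\pi\|\nabla g\|^2}\kappa,\qquad
\KL(\mu\|\pi)\le\frac1{2\kappa}\E_\mu\Big\|\nabla\log\frac{d\mu}{d\pi}\Big\|^2,\qquad
\mathcal W_2^2(\mu,\pi)\le\frac2\kappa\KL(\mu\|\pi).
\]
The second inequality is for smooth positive densities, and $\mathcal W_2$ is the quadratic Wasserstein distance.
\end{fact}

\begin{fact}[see \cite{Ver10}]\label{fact:gauss}
An $a\times b$ standard Gaussian matrix has norm greater than $\sqrt a+\sqrt b+t$ with probability at most $e^{-t^2/2}$.
\end{fact}

\section{Analysis of Algorithm~\ref{alg}}\label{app:upper}

Constants here may depend on $\epsilon$. If $n$ is below a large constant $b_0$, the output $0$ has error at most $C_0/\sqrt n$. We may thus assume $b\ge b_0$. Each message has $O(bd\log d)\le B$ bits, because $\sqrt R\ge\log^2d$. The second-moment bounds below show that a given honest message is clipped with probability $o(1)$. Rounding changes each quantity by $O(1/d)$, which is absorbed in the error terms.

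\medskip\noindent\emph{Aggregation.} Fix a broadcast and a direction $v\in\mathcal N$. The honest scalar reports are i.i.d. Suppose that, before clipping and rounding, their standard deviation is at most $s$. Put $\gamma_0=(1-2\epsilon)/8$. By Chebyshev's inequality, each report is within $C(s+1/d)$ of its unrounded mean with probability at least $1-\gamma_0$. By Hoeffding's inequality, fewer than $2\gamma_0m$ reports fail this, except with probability $e^{-2\gamma_0^2m}$. Since $2\gamma_0+\epsilon<1/2$, the median then obeys the same bound for every choice of $q$ faulty reports.

There are $e^{O(d^2\log d)}$ pairs of a rounded broadcast and a direction, and only $e^{O(d\log d)}$ if $p=0$. Under our conditions on $m$, the bound holds for all these pairs with probability $1-e^{-cm}$. We work on this event, so the adversary's influence on the broadcasts is harmless. Norms are controlled within a factor of two on a $\frac14$-net. Every aggregate is therefore within $C(s+1/d)$ of the honest mean, where $s$ is the largest directional standard deviation.

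\medskip\noindent\emph{First round and step 1.} In the first round $s^2\le8/b$. Hence $\|A\|\le3$ and $\|I-A\Sigma\|\le C/\sqrt b\le b^{-1/4}$. In step 1, $s^2\le C/n$, so
\begin{equation}\label{eq:grad}
\|h-\Sigma(\theta^*-\theta_{t-1})\|\le C/\sqrt n .
\end{equation}

\noindent\emph{Step 2.} Fix any $h$ and any $A$ satisfying the two bounds just obtained. The matrices $S_i$ are independent with mean $\Sigma$, so
\[
\E\sum_{i=0}^px_i=\big(I-(I-A\Sigma)^{p+1}\big)\Sigma^{-1}h .
\]
Suppose that $p\ge1$. Then $n\ge\sqrt d$, and $n'=\lfloor n/p\rfloor\ge n/(2\log d)$. For a fixed $x$, Gaussian fourth moments give
\[
\Cov(S_ix)=\frac{\Sigma xx^\top\Sigma+(x^\top\Sigma x)\Sigma}{n'}\preceq\frac{8\|x\|^2}{n'}I,
\qquad\text{so}\qquad
\Cov(x_i\mid x_{i-1})\preceq\frac{G-1}d\|x_{i-1}\|^2I .
\]
Since $\|I-A\Sigma\|\le1$, induction yields $\E\|x_i\|^2\le G^i\|x_0\|^2$ and
\[
\|\Cov(x_i)\|\le\frac{G-1}{d}\sum_{l<i}G^l\|x_0\|^2\le\frac{G^i\|x_0\|^2}{d}.
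\]
As $G^p\le\sqrt d$, the report has directional standard deviation at most $6d^{-1/4}\|h\|$. For every $p\ge0$ we conclude that
\begin{equation}\label{eq:solve}
\|\hat x-\Sigma^{-1}h\|\le C\big(b^{-(p+1)/4}+d^{-1/4}\big)\|h\|+C/d .
\end{equation}

\noindent\emph{Number of rounds.} By \eqref{eq:grad} and \eqref{eq:solve}, for large $b_0$ and $d$,
\[
\|\theta_t-\theta^*\|\le\tau\|\theta_{t-1}-\theta^*\|+C/\sqrt n,\qquad\tau=\max\{b^{-(p+1)/8},d^{-1/8}\}\le\tfrac12 .
\]
The error is thus at most $C_0/\sqrt n$ after $O\big(1+\frac{\log n}{(p+1)\log b}\big)$ iterations, each of at most two rounds. If $b=n$, this is $O(1)$. Otherwise $\log b=\Theta(\log R)$, and
\[
\frac{\log n}{p+1}\le\min\{\log n,\,2\log G\}\le2\log\min\{n,d/n\}+C\log\log d .
\]
Since $\log\log d\le\log R$, the upper bound of Theorem~\ref{thm:main} follows. If $n\le d^{1-\gamma}$, then $\log n\le\gamma^{-1}\log\min\{n,d/n\}$, so $p=0$ gives the same order. \qed

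\end{document}
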